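# Risk of Phase Incoherence in Nonlinear Power Networks: Limits over All Causal Wide Area Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Somarakis, Liu and Motee computed the value-at-risk of phase incoherence, and a lower limit on it, for linearized networks of identical generators under static delayed feedback whose gains commute with the grid Laplacian. We treat the lossless nonlinear swing equations with arbitrary inertia and damping, white load and sensor noise, and sensor-dependent delays. No causal controller has lower long-run risk than a centered Gaussian variable of standard deviation $\sigma^\*/(1+\rho^\*)$, where $\sigma^\*$ is a Kalman prediction error and $\rho^\*$ is a loop gain of the nonlinearity. If $\rho^\*<1$ and every generator has an unconstrained actuator, one controller meets this bound for all pairs of generators, up to an explicit factor that tends to one as $\rho^\*\to0$. The limit is exact for the linearized model. With all states measured, it is also asymptotically exact for weak noise at any coupling strength, among controllers that hold the operating point. For the linearized model with a common delay and a nondegeneracy condition, coming within $\delta$ of the limit takes mean-square effort of order $\delta^{-3}$.

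## I. Introduction

Wide area control (WAC) damps the swings of a power network using measurements collected across the grid. These measurements arrive late and contain errors, so some fluctuation of the phase differences survives any feedback. A designer needs to know how much of it is unavoidable.

Somarakis, Liu and Motee [1] studied this question through value-at-risk. Their Theorem 3 evaluates the risk for each pair of generators, and their Proposition 1 and Theorem 4 bound it from below. These results assume linearized dynamics, identical generators, a common delay, and static gains that commute with each other and with the Laplacian. Later limits for consensus networks [2] and spatially invariant systems [3] also concern linear plants under static delayed feedback. The variance of a given linear delay system can be computed without commutativity [4].

For linear plants, it is classical that a prediction error limits the variance under delayed feedback [5], [6]. Multiple delays are treated in [7], and a covariance threshold for input delay is obtained in [8]. For nonlinear plants, there are lower bounds on the mean-square filtering error [9] and on the expected cost of sensor-based control in discrete time [10]. Chertkov [11] bounds the optimal expected cost for nonlinear swing dynamics with a quadratic control price, without modeling measurement delay. To our knowledge, none of these works gives matching bounds on the quantiles of a nonlinear network under delayed, noisy feedback. Quantiles are what value-at-risk requires, and outside the Gaussian setting the variance does not determine them.

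In this work, we obtain such bounds for lossless networks with an actuator at each generator.

- **Theorem 1** extends the risk formula of [1] to nonlinear, heterogeneous networks under any stabilizing linear law. It gives a lower bound, and under a small-gain condition an upper bound for the centered law. The two coincide for linearized dynamics.
- **Theorem 2**, the main result, bounds the risk of every causal law, including nonlinear, time-varying and randomized ones. Under a small-gain condition, one law meets the bound for all pairs up to a factor that depends only on the gain and the acceptance level.
- **Theorem 3** removes the small-gain condition in the weak-noise limit, when all states are measured and the laws hold the operating point.
- **Theorem 4** finds the order of the trade-off between risk and control effort for the linearized model with a common delay, under a nondegeneracy condition.

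In the two-machine example of [1] with exact sensors, Theorem 2 locates the optimum of the nonlinear network to within 2%. The optimum is about 3.4 times smaller than the best standard deviation reported there.

The linear case of Theorem 2 is in substance the minimum-variance principle of [5]–[8]. The contribution is the nonlinear theory and the trade-off. Our lower bound perturbs the state path in the manner of Bobrovsky and Zakai [9]. It then applies a continuous-time form of the adaptive Gaussian comparison used in differential privacy [12], [13]. Our upper bound combines internal model control [14], the small-gain argument [15] and Gaussian isoperimetry [16]. All proofs are in the Appendix.

## II. Mathematical Notations

We write $|\cdot|$ for the Euclidean or induced norm, $\|\cdot\|$ for the $L^2$ norm in time, $*$ for convolution, and $\widehat T$ for the Fourier transform of $T$. Kernels vanish at negative times.

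*Algebraic Graph Theory:* The centering matrix is $\Pi=I_n-\frac1n1_n1_n^T$. For $i\ne j$, the vector $b_{ij}$ is the difference of the $i$th and $j$th coordinate vectors of $\mathbb R^n$. The matrix $C_\theta=[I_n\ \ 0]$ extracts the phases from a state, and $\bar b_{ij}=C_\theta^Tb_{ij}$.

*Probability Theory:* Let $Z$ be a standard normal variable with distribution function $\Phi$. For a fixed acceptance level $\varepsilon\in(0,1)$ and $0\le\rho<1$, put
$$\nu_\varepsilon=\Phi^{-1}(1-\varepsilon/2),\qquad \kappa_\varepsilon=\frac{\mathbb E(Z-\nu_\varepsilon)_+}{\nu_\varepsilon},\qquad \Theta(\rho)=\frac{1+2\kappa_\varepsilon\rho}{1-\rho}.$$
For instance, $\kappa_{0.1}\approx0.013$ and $\kappa_{0.05}\approx0.005$.

## III. Time-Delayed Nonlinear Power Networks

Consider $n$ generators governed by
$$J_i\ddot\theta^{(i)}=-\beta_i\dot\theta^{(i)}+\sum_j a_{ij}\sin(\theta^{(j)}-\theta^{(i)})+p_i,\tag{1}$$
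where $J_i,\beta_i>0$ and the weights $a_{ij}=a_{ji}\ge0$ define a connected graph. Let $\Lambda$ be the largest eigenvalue of its Laplacian. Fix an equilibrium $\theta_\*$ whose phase differences lie in $(-\pi/2,\pi/2)$.

### A. Deviation from synchronous states

From now on, $x=(\theta,\omega)$ is the deviation from $(\theta_\*,0)$. Phases are real numbers, so a pole slip counts as incoherence. Put $J=\mathrm{diag}\{J_i\}$, $D=\mathrm{diag}\{\beta_i/J_i\}$ and $H=\eta J^{-1}$, with $\eta>0$. We study
$$dx_t=\big(Ax_t+BN(\theta_t)\big)dt+B\,dU_t+BH\,dw_t,\qquad A=\begin{bmatrix}0&I\\-L&-D\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix}.\tag{2}$$
Here $x_0$ is deterministic, $w$ is a standard Brownian motion, and $U$ is the time integral of the control input.

**Assumption 1.** The matrix $JL$ is symmetric positive semidefinite, and for all $\theta,\theta'$,
$$|H^{-1}(N(\theta)-N(\theta'))|\le\ell\,|\Pi(\theta-\theta')|.$$

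Let $\mathcal P(\theta)$ collect the last two terms of (1), evaluated at $\theta_\*+\theta$, and let $L_\*=-J^{-1}\mathcal P'(0)$. Three choices satisfy Assumption 1.

| Model | $L$ | $N(\theta)$ | $\ell$ |
|---|---|---|---|
| (M1) linearized network | $L_\*$ | $0$ | $0$ |
| (M2) nonlinear network | $0$ | $J^{-1}\mathcal P(\theta)$ | $\Lambda/\eta$ |
| (M3) nonlinear network | $L_\*$ | $J^{-1}\mathcal P(\theta)+L_\*\theta$ | $2\Lambda/\eta$ |

Indeed, $-\mathcal P'(\theta)$ is a Laplacian with weights in $[-a_{ij},a_{ij}]$, so its norm is at most $\Lambda$. Models (M2) and (M3) are two exact descriptions of the same system.

### B. Admissible feedback control

There are $m$ sensors, with integrated output
$$dz_t=Cx_t\,dt+\Gamma\,dv_t,\qquad z_0=0,\qquad \Gamma=\mathrm{diag}\{\eta'_l\},$$
where $\xi=(w,v)$ is a standard Brownian motion in $\mathbb R^{n+m}$. Sensor $l$ has delay $\tau_l>0$, and $\bar\tau=\max_l\tau_l$.

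**Assumption 2.** One of the following holds.

- (S1) *Noisy sensors:* every $\eta'_l$ is positive and $(C,A)$ is detectable.
- (S2) *Exact sensors:* $C=I_{2n}$, $\Gamma=0$, and all delays equal $\tau$.

Assumptions 1 and 2 are in force throughout. A law is *admissible* if $U$ is continuous, $U_0=0$, and $U_t$ is a measurable function of the records $z^{(l)}|_{[0,t-\tau_l]}$ and of a random seed independent of $\xi$. Since the delays are positive, the method of steps gives a unique closed-loop solution for every continuous noise path.

A law is *linear* if $U=\mathcal F*z$ for a locally finite matrix measure $\mathcal F$ whose $l$th column is supported in $[\tau_l,\infty)$. Apart from initialization, the laws of [1] have $C=I_{2n}$, $\Gamma=\eta'I_{2n}$ and $\mathcal F=-[M\ \ K]\delta_\tau$.

### C. Problem statement

The observables are the phase differences $y_t^{(i,j)}=b_{ij}^T\theta_t$. We seek their long-run risk under a given linear law, and the least risk that any admissible law can achieve.

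## IV. Prediction & Measurement Statistics

### A. Linear laws

Let $\iota:\mathbb R^n\to\mathbb R^{n+m}$ be the embedding into the $w$-coordinates. The nonlinearity enters (2) through the same channel as the load noise. Under a linear law, superposition therefore gives
$$\Pi\theta_t=\mu(t)+\int_0^tT(t-r)\big(d\xi_r+\iota H^{-1}N(\theta_r)\,dr\big).\tag{3}$$
Here $\mu$ and $T$ are the free response and the impulse response of the loop with $N=0$. The kernel $T$ is locally Lipschitz, so the integral is defined for every continuous path by integration by parts.

We call the law *stabilizing* if $\mu(t)\to0$ and $T\in L^1\cap L^2$. In that case, set
$$\sigma_{ij}(T)=\|T^Tb_{ij}\|,\qquad \rho(T)=\ell\,\sup|\widehat T|.$$
The *centered version* of the law subtracts the deterministic signal $\int_0^t\mathbb EN(\theta_r)dr$ from $U_t$, with the expectation taken in the resulting closed loop.

### B. The prediction error

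Let $Q=BHH^TB^T$. In case (S1), let $P_\infty$ be the stabilizing solution of
$$AP+PA^T+Q=PC^T\Gamma^{-2}CP.$$
It exists and is positive definite because $(C,A)$ is detectable and $(A,BH)$ is controllable. With $R(s)=\mathrm{diag}\{\mathbf 1_{s\ge\tau_l}/\eta_l'^2\}$, define for $s\ge0$
$$\begin{aligned}-\dot P&=AP+PA^T+Q-PC^TRCP,& P(s)&=P_\infty\ \ (s\ge\bar\tau),\\ \dot\Psi&=\Psi(A-PC^TRC),&\Psi(0)&=I.\end{aligned}\tag{4}$$
The error kernel and the predictor are
$$E=\Psi\,[\,BH\ \ {-PC^TR\Gamma}\,],\qquad \hat x_t[z]=\int_0^t(\Psi PC^TR)(t-r)\,dz_r.$$

In case (S2), take $P_\infty=0$ and $R=0$, use (4) on $[0,\tau)$, and set $\Psi=0$ afterwards. The predictor is then $\hat x_t[z]=e^{A\tau}\dot z_{t-\tau}\mathbf 1_{t\ge\tau}$.

**Lemma 1.** The kernels $\Psi$ and $E$ decay exponentially and have bounded variation, and $\int_0^\infty EE^Tds=P(0)$. If $dx=Ax\,dt+BH\,d\tilde w$ and $dz=Cx\,dt+\Gamma d\tilde v$ for a continuous path $\tilde\xi=(\tilde w,\tilde v)$, then
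$$x_t-\hat x_t[z]=\Psi(t)x_0+\int_0^tE(t-r)\,d\tilde\xi_r.\tag{5}$$

With $T^\*=\Pi C_\theta E$, the two quantities that govern the limits are
$$\sigma^\*_{ij}=\sigma_{ij}(T^\*)=\sqrt{\bar b_{ij}^TP(0)\bar b_{ij}},\qquad \rho^\*=\rho(T^\*).$$
Both $\sigma^\*_{ij}$ and $\sigma_{ij}(T)$ are positive, since the kernels equal $s\,\Pi[H\ \ 0]+O(s^2)$ near zero.

## V. Risk of Phase Incoherence

### A. The systemic set

We use the systemic sets and the risk measure of [1]. For $\zeta>0$ and $c>1$,
$$\mathcal R_\varepsilon(Y)=\inf\Big\{\delta>0:\ \mathbb P\Big(|Y|>\zeta\frac{1+\delta}{c+\delta}\Big)<\varepsilon\Big\}.$$
Since our observables need not be Gaussian, define the *equivalent deviation*
$$\varsigma(Y)=\nu_\varepsilon^{-1}\inf\{q\ge0:\mathbb P(|Y|>q)<\varepsilon\}.$$
For a centered Gaussian variable, it is the standard deviation. Solving for $\delta$ shows that every random variable satisfies $\mathcal R_\varepsilon(Y)=\mathfrak r(\varsigma(Y))$, where
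$$\mathfrak r(\sigma)=\begin{cases}0,&\sigma\nu_\varepsilon\le\zeta/c,\\[2pt] \dfrac{c\sigma\nu_\varepsilon-\zeta}{\zeta-\sigma\nu_\varepsilon},&\zeta/c<\sigma\nu_\varepsilon<\zeta,\\[6pt] +\infty,&\sigma\nu_\varepsilon\ge\zeta.\end{cases}$$

A general law need not produce a steady state. We write $\underline\varsigma_{ij}$ and $\overline\varsigma_{ij}$ for the lower and upper limits of $\varsigma(y^{(i,j)}_t)$ as $t\to\infty$. The map $\mathfrak r$ is nondecreasing and continuous into $[0,\infty]$. The lower and upper long-run risks are thus $\mathfrak r(\underline\varsigma_{ij})$ and $\mathfrak r(\overline\varsigma_{ij})$.

### B. Risk evaluation

**Theorem 1.** Apply a stabilizing linear law, or its centered version, to (2). Write $\sigma_{ij}=\sigma_{ij}(T)$ and $\rho=\rho(T)$. Then
$$\underline\varsigma_{ij}\ge\frac{\sigma_{ij}}{1+\rho}.$$
If $\rho<1$, then also
$$\overline\varsigma_{ij}\le\Theta(\rho)\,\sigma_{ij}+\nu_\varepsilon^{-1}\limsup_{t\to\infty}|\mathbb Ey_t^{(i,j)}|.$$
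The last term vanishes for the centered version. It also vanishes for the law itself if $N=0$, or if $N$ is odd and $x_0=0$.

### C. Special cases

In (M1) we have $\rho=0$, and the risk equals $\mathfrak r(\sigma_{ij})$. For stabilizing static gains, put $\mathcal X(s)=s^2I+sD+L+(M+sK)e^{-s\tau}$. Parseval's identity gives
$$\sigma_{ij}^2=\frac1{2\pi}\int_{\mathbb R}\big|b_{ij}^T\mathcal X(\mathrm ir)^{-1}[H\ \ \eta'M\ \ \eta'K]\big|^2dr.$$
For identical generators and commuting gains, the integrand diagonalizes and we recover [1, Theorem 3].

## VI. Fundamental Limits and Trade-Offs

*1) Limits induced by delay and noise.* The next result places no structural restriction on the controller.

**Theorem 2.** For the network (2), the following statements hold.

(a) Every admissible law satisfies, for every pair,
$$\liminf_{t\to\infty}\mathcal R_\varepsilon(y^{(i,j)}_t)\ge\mathfrak r\Big(\frac{\sigma^\*_{ij}}{1+\rho^\*}\Big),\qquad\text{and in fact}\qquad \underline\varsigma_{ij}\ge\frac{\sigma^\*_{ij}}{1+\rho^\*}.$$

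(b) If $\rho^\*<1$, then for each $\delta>0$ there is one centered linear law with
$$\overline\varsigma_{ij}\le\Theta(\rho^\*)\,\sigma^\*_{ij}+\delta\qquad\text{for all pairs.}$$

(c) If $N=0$, the infimum of the long-run risk over all admissible laws is $\mathfrak r(\sigma^\*_{ij})$. One sequence of laws approaches it for all pairs simultaneously.

In particular, a pair with $\sigma^\*_{ij}\nu_\varepsilon\ge(1+\rho^\*)\zeta$ has infinite long-run risk under every law. If $\rho^\*<1$ and $\Theta(\rho^\*)\nu_\varepsilon\max\sigma^\*_{ij}<\zeta/c$, one law gives every pair zero long-run risk.

For the sensors of [1], the limit has an elementary form. Given $\lambda\ge0$ and scalars $J,\beta>0$, let $d=\beta/J$ and let $g$ solve
$$\ddot g+d\dot g+\lambda g=0,\qquad g(0)=0,\quad\dot g(0)=1.$$
Put $g_1=\dot g(\tau)+d\,g(\tau)$ and $g_2=g(\tau)$, and define
$$V(\lambda;J,\beta)=\frac{\eta^2}{J^2}\int_0^\tau g^2ds+\eta'^2\big(X_{11}g_1^2+2X_{12}g_1g_2+X_{22}g_2^2\big).$$
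The second term is omitted if $\eta'=0$. Otherwise, set
$$\varpi=\frac{\eta^2}{J^2\eta'^2},\qquad c_0=\sqrt{\lambda^2+\varpi},\qquad c_1=\sqrt{d^2+\varpi+2(c_0-\lambda)},$$
$$X_{11}=\frac{c_1(c_0-\lambda)+(1+\lambda)(c_1-d)}{c_1^2+(1+\lambda)^2},\qquad X_{22}=c_1-d-X_{11},\qquad X_{12}=\frac{X_{22}-\lambda X_{11}}{c_1}.$$

**Corollary 1.** Let $C=I_{2n}$ and $\Gamma=\eta'I_{2n}$ with $\eta'\ge0$, and let all delays equal $\tau$.

(a) In (M1) with identical generators, let $(\lambda_l,q_l)$ be orthonormal eigenpairs of $L_\*$, with $\lambda_1=0$. Then
$$(\sigma^\*_{ij})^2=\sum_{l=2}^n(q_{il}-q_{jl})^2\,V(\lambda_l;J,\beta).$$

(b) In the nonlinear model (M2) with arbitrary generators,
$$(\sigma^\*_{ij})^2=V(0;J_i,\beta_i)+V(0;J_j,\beta_j),\qquad \rho^\*\le\bar\rho:=\Lambda\Big(\frac{\tau^2}{2\min_iJ_i}+\frac{2\eta'}{\eta}\sqrt{1+\tau^2}\Big).$$
If $\bar\rho<1$, the law in Theorem 2(b) can be chosen so that each generator uses only its own measurements and a precomputed signal.

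For $\bar\rho<1$, sharing measurements between generators therefore improves the best equivalent deviation by at most the factor $(1+\bar\rho)\Theta(\bar\rho)$, whatever the size of the grid.

With exact sensors, every stabilizing commuting law of [1] lies strictly above the limit in (a). Its modal impulse response equals $g$ on $[0,\tau]$ and is continuously differentiable at $\tau$. Since $(g(\tau),\dot g(\tau))\ne0$, the response has positive energy after $\tau$.

*2) Weak noise at arbitrary coupling strength.* Replace $(H,\Gamma)$ by $(\gamma H,\gamma\Gamma)$. A family of admissible laws indexed by $\gamma$ *holds the operating point* if
$$\lim_{\gamma\to0}\limsup_{t\to\infty}\mathbb P(|\Pi\theta_t|>\delta)=0\qquad\text{for every }\delta>0.$$

**Theorem 3.** Consider the nonlinear network with $C=I_{2n}$. Compute $\sigma^\*_{ij}$ with $L=L_\*$ and $\gamma=1$. Every family that holds the operating point satisfies
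$$\liminf_{\gamma\to0}\underline\varsigma_{ij}/\gamma\ge\sigma^\*_{ij}.$$
One such family satisfies $\lim_{\gamma\to0}\overline\varsigma_{ij}/\gamma=\sigma^\*_{ij}$ for all pairs.

*3) Trade-off between risk and effort.* Theorem 5 of [1] bounds from below a product involving risk and effective resistance. A positive bound of that kind is possible only when zero risk is unattainable. We instead measure the distance to the limit. The *effort* of a law with $U_t=\int_0^tu_r\,dr$ is $\limsup_t\mathbb E|u_t|^2$.

**Theorem 4.** Let $N=0$ and let all delays equal $\tau$. Fix a pair with $\mathfrak g:=\frac{d}{d\tau}(\sigma^\*_{ij})^2>0$. There are constants $\Omega_1,\Omega_2,\mathcal E_0>0$, depending on the model, the pair and $\varepsilon$, such that for all $\mathcal E\ge\mathcal E_0$:

- every admissible law of effort at most $\mathcal E$ has $(\underline\varsigma_{ij}-\sigma^\*_{ij})\,\mathcal E^{1/3}\ge\Omega_1$;
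- some linear law of effort at most $\mathcal E$ has $(\overline\varsigma_{ij}-\sigma^\*_{ij})\,\mathcal E^{1/3}\le\Omega_2$.

In case (S1), $\mathfrak g=|\Gamma^{-1}CP_\infty e^{A^T\tau}\bar b_{ij}|^2$, which is positive whenever $C=I_{2n}$. In case (S2), $\mathfrak g=|H^TB^Te^{A^T\tau}\bar b_{ij}|^2$, which is positive except at isolated delays. If $\sigma^\*_{ij}$ lies in the middle branch of $\mathfrak r$, the least excess risk also has order $\mathcal E^{-1/3}$.

## VII. Case Studies

The values below are evaluations of Corollary 1, with parameters taken from [1].

### A. The two-machine system

Take $J=2$, $\beta=0.15$, $a_{12}=1.584$, $\eta=0.7$, $\eta'=0$, $\tau=0.1$ and $\varepsilon=0.1$. The best static law in [1] reduces the open-loop deviation $1.0155$ by 96.96%, to about $0.031$.

The exact limit for the linearized model is $0.00900$. For the nonlinear model, $\bar\rho=0.00792$, and the least equivalent deviation over all admissible laws lies in $[0.00894,\,0.00909]$.

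### B. The IEEE-39 standard

With the same generators, take $\Lambda/J=103.99$, $\eta=1.1$, $\tau=0.03$ and $\varepsilon=0.05$. For exact sensors, $\bar\rho<0.047$. The least equivalent deviation of each of the 45 pairs in the nonlinear network then lies in $[0.00222,\,0.00245]$.

At the sensor noise $\eta'=0.2$ used in [1], we have $\bar\rho>1$, so Corollary 1(b) certifies only a lower bound. Theorems 2(c) and 3 still give the exact linearized and weak-noise limits.

## VIII. Discussion

The least risk of phase incoherence is governed by a prediction error. For linearized dynamics the relation is exact. For the sine coupling it holds up to explicit factors when $\rho^\*<1$, and asymptotically for weak noise under the conditions of Theorem 3.

Some restrictions remain. For $\rho^\*\ge1$ at a fixed noise level, we prove only the lower bound. The upper bounds use an unconstrained actuator at each generator, and delays that depend on the sensor but not on the receiver. The lower bounds also cover saturated or missing actuators and link-dependent delays, with $\tau_l$ the smallest delay out of sensor $l$, because those constraints only shrink the class of laws.

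## Appendix

We fix a pair and drop the indices $i,j$. We also write $\nu=\nu_\varepsilon$.

### A. Gaussian comparison

Let $Y$ be a measurable function of the seed and of $\xi|_{[0,t]}$, with distribution function $F$. Write $Y^\psi$ for its value on the path $\xi+\int_0^\cdot\psi_r\,dr$.

**Lemma 2.** Let $\Delta,\varrho>0$. Suppose that $\psi$ is progressively measurable, that $\|\psi\|\le\varrho$ on every path, and that $Y^\psi=Y+\Delta$ outside an event of probability at most $p$. Then for all $q$,
$$F(q+\Delta)\le\Phi\big(\Phi^{-1}(\min\{1,F(q)+p\})+\varrho\big),\tag{6}$$
and consequently
$$\mathbb P(|Y|<\Delta/2)\le2\Phi(\varrho/2)-1+p.\tag{7}$$

*Proof.* Let $S=\int_0^t\psi^Td\xi$ and $d\mathbb Q=e^{-S-\|\psi\|^2/2}d\mathbb P$. By Girsanov's theorem, the law of $Y^\psi$ under $\mathbb Q$ is that of $Y$ under $\mathbb P$. Hence $F(q+\Delta)\le\mathbb Q(\mathcal A)$, where $\mathcal A$ is the union of $\{Y\le q\}$ and the exceptional event.

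Take $Z$ independent of everything else, and put $S'=S+(\varrho^2-\|\psi\|^2)^{1/2}Z$. For real $a$,
$$\mathbb Ee^{aS'}=e^{a^2\varrho^2/2}\,\mathbb Ee^{aS-a^2\|\psi\|^2/2}=e^{a^2\varrho^2/2},$$
so $S'\sim\mathcal N(0,\varrho^2)$. Integrating out $Z$ shows that $\mathbb Q(\mathcal A)=\mathbb E[\mathbf 1_{\mathcal A}e^{-S'-\varrho^2/2}]$.

Among events of probability $\Phi(u)$, this expectation is largest for $\{S'\le\varrho u\}$, where it equals $\Phi(u+\varrho)$. This proves (6). For (7), take $q=-\Delta/2$ and use $\Phi(u+\varrho)-\Phi(u)\le2\Phi(\varrho/2)-1$. ∎

**Lemma 3.** Suppose that for every $\Delta>0$ the hypothesis of Lemma 2 holds with $p=0$ and $\varrho=\Delta/\sigma_-$. Then $\varsigma(Y)\ge\sigma_-$. If moreover $Y$ does not depend on the seed and $|Y^k-Y|\le\sigma_+\|k\|$ for all paths and all $k\in L^2$, then
$$\varsigma(Y)\le\sigma_++\kappa_\varepsilon(\sigma_+-\sigma_-)+|\mathbb EY|/\nu.$$

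*Proof.* By (7), $\mathbb P(|Y|>q)>\varepsilon$ for $0\le q<\sigma_-\nu$. This is the first claim.

By (6), $F$ takes values in $(0,1)$, and $\Phi^{-1}\circ F$ increases by at most $\Delta/\sigma_-$ over any interval of length $\Delta$. The Gaussian isoperimetric inequality [16] states that if an event $\mathcal B$ contains $\mathcal A+\int_0^\cdot k$ for all $\|k\|\le a$, then $\Phi^{-1}(\mathbb P(\mathcal B))\ge\Phi^{-1}(\mathbb P(\mathcal A))+a$. Applied to sublevel sets of $Y$, it shows that the same increase is at least $\Delta/\sigma_+$.

The inverse $\Upsilon$ of $\Phi^{-1}\circ F$ therefore has slopes in $[\sigma_-,\sigma_+]$, and $Y$ has the law of $\Upsilon(Z)$. Thus
$$\Upsilon(\nu)-\mathbb EY\le\sigma_+\mathbb E(\nu-Z)_+-\sigma_-\mathbb E(Z-\nu)_+=\nu\big(\sigma_++\kappa_\varepsilon(\sigma_+-\sigma_-)\big).$$
The same bound holds for $\mathbb EY-\Upsilon(-\nu)$. Every open interval containing $[\Upsilon(-\nu),\Upsilon(\nu)]$ has probability greater than $1-\varepsilon$ under the law of $Y$, and the second claim follows. ∎

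### B. Proofs

#### 1) Lemma 1

The kernels are piecewise smooth. For $s\ge\bar\tau$, either $\Psi=0$ or $\Psi$ evolves under a constant Hurwitz matrix. This gives the decay and the bounded variation. By (4),
$$\tfrac d{ds}(\Psi P\Psi^T)=-\Psi(Q+PC^TRCP)\Psi^T=-EE^T,$$
and integration gives $\int EE^T=P(0)$. In case (S1),
$$d_r\big(\Psi(t-r)x_r\big)=(\Psi PC^TR)(t-r)\,(dz_r-\Gamma d\tilde v_r)+\Psi(t-r)BH\,d\tilde w_r,$$
which integrates to (5). In case (S2), (5) is the variation-of-constants formula. ∎

#### 2) Theorem 1

Since $N(\theta)=N(\Pi\theta)$, (3) is a Volterra equation for $\Pi\theta$ with a Lipschitz nonlinearity. It has a unique solution for each continuous $\xi$.

For the centered version, replace $N(\theta_r)$ by $N(\theta_r)-\mathbb EN(\theta_r)$. Picard iteration in mean square on bounded intervals solves this equation uniquely, and $\mathbb E\Pi\theta_t=\mu(t)\to0$. Once the function $\mathbb EN(\theta_r)$ is fixed, it changes only the deterministic term of (3). That term plays no role in the two estimates below.

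*Lower bound.* Fix $t$. On $[0,t]$, put $k(r)=T(t-r)^Tb$ and $h=T*k$. Then $b^Th(t)=\|k\|^2$, and $\ell\|h\|\le\rho\|k\|$ by Plancherel's theorem. For $a>0$, define
$$\psi_r=a\,k(r)-\iota H^{-1}\big(N(\theta_r+ah(r))-N(\theta_r)\big).\tag{8}$$
Substitution shows that $\Pi\theta+ah$ solves (3) with the shifted noise. Hence $y_t^\psi=y_t+a\|k\|^2$, while $\|\psi\|\le a(1+\rho)\|k\|$. Lemma 3 applies with $\sigma_-=\|k\|/(1+\rho)$, which tends to $\sigma/(1+\rho)$ as $t\to\infty$.

*Upper bound.* Shift the noise by an arbitrary $k\in L^2$, and call the new solution $\theta'$. Put $f=k+\iota H^{-1}(N(\theta')-N(\theta))$. Then $\Pi(\theta'-\theta)=T*f$, so $\|f\|\le\|k\|+\rho\|f\|$. By the Cauchy–Schwarz inequality,
$$|y^k_t-y_t|\le\sigma\|f\|\le\frac{\sigma}{1-\rho}\|k\|.$$
Apply Lemma 3 with $\sigma_+=\sigma/(1-\rho)$. The bound follows because $\sigma_+-\sigma_-\to2\rho\sigma/(1-\rho^2)\le2\rho\sigma/(1-\rho)$.

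Finally, if $N=0$ then $\mathbb Ey_t=b^T\mu(t)\to0$. If $N$ is odd and $x_0=0$, the symmetry $\xi\mapsto-\xi$ gives $\mathbb Ey_t=0$. ∎

#### 3) Theorem 2

*Step 1: a displacement that no sensor reports in time.* Fix $t>\bar\tau+1$. For $-\infty<r\le t$, put
$$\mathbf h^\circ(r)=(P\Psi^T)(t-r)\,\bar b,\qquad k^\circ(r)=E(t-r)^T\bar b.$$
By (4), $\frac d{ds}(P\Psi^T)=-(AP+Q)\Psi^T$. Writing $k=(k^w,k^v)$, we see that the pair $(\mathbf h^\circ,k^\circ)$ satisfies
$$\dot{\mathbf h}=A\mathbf h+BHk^w,\qquad (C\mathbf h+\Gamma k^v)^{(l)}(r)=0\quad\text{for }r\le t-\tau_l.\tag{9}$$
In particular, $\mathbf h^\circ=(h^\circ,\dot h^\circ)$. Also $b^Th^\circ(t)=\sigma^{\*2}$ and $\|k^\circ\|=\sigma^\*$.

Apply (5) to this deterministic trajectory, and let the initial time tend to $-\infty$. By (9), the predictor vanishes at all times up to $t$. Therefore $\mathbf h^\circ=E*k^\circ$ on $(-\infty,t]$, and Plancherel's theorem gives $\ell\|\Pi h^\circ\|\le\rho^\*\sigma^\*$.

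Choose a fixed smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $h=\chi h^\circ$ and $\mathbf h=(h,\dot h)$. Define $k$ by (9) on $[0,1]$, with $k=0$ there in case (S2), and let $k=k^\circ$ on $(1,t]$. On $(-\infty,1]$, the functions $h^\circ,\dot h^\circ,\ddot h^\circ,k^\circ$ have $L^2$ norms exponentially small in $t$. Thus (9) holds on $[0,t]$, and
$$\mathbf h(0)=0,\qquad b^Th(t)=\sigma^{\*2},\qquad\ell\|\Pi h\|\le\rho^\*\sigma^\*,\qquad\lim_{t\to\infty}\|k\|=\sigma^\*.\tag{10}$$
Moreover, $|h(r)|$ decays exponentially in $t-r$, uniformly in $t$.

*Step 2: proof of (a).* Take any admissible law, with solution $(x,z,U)$, and define $\psi$ by (8) with these $h$ and $k$. By the first part of (9), $x+a\mathbf h$ satisfies (2) with the shifted noise and the same $U$. By the second part, it produces the same record $z^{(l)}$ on $[0,t-\tau_l]$ for every $l$. The law therefore does return the same $U$ on $[0,t]$.

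By uniqueness, $x+a\mathbf h$ is the closed-loop solution for the shifted noise. From (10),
$$y_t^\psi=y_t+a\sigma^{\*2},\qquad\|\psi\|\le a(\|k\|+\rho^\*\sigma^\*).$$
Lemma 3 gives $\varsigma(y_t)\ge\sigma^{\*2}/(\|k\|+\rho^\*\sigma^\*)$. Letting $t\to\infty$ proves (a).

*Step 3: the controller.* Let $\varphi$ be a smooth probability density with compact support in $(0,1)$, and let $\varphi_\alpha(s)=\alpha^{-1}\varphi(s/\alpha)$. Define
$$u=\ddot\vartheta+D\dot\vartheta+L\vartheta,\qquad\vartheta=-\varphi_\alpha*C_\theta\hat x[z^\circ],\qquad z^\circ_t=z_t-\int_0^tC\begin{bmatrix}\vartheta_r\\\dot\vartheta_r\end{bmatrix}dr.\tag{11}$$
After integration by parts, $\vartheta$ is the convolution of $z^\circ$ with a smooth kernel whose $l$th column vanishes on $[0,\tau_l]$. Hence (11) is solved by a locally finite Neumann series, and defines a linear law $U=\mathcal F_\alpha*z$.

The difference $x^\circ=x-(\vartheta,\dot\vartheta)$ and the output $z^\circ$ obey the equations of Lemma 1 with $d\tilde\xi=d\xi+\iota H^{-1}N(\theta)dt$. Put
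$$W(s)=C_\theta\big(e^{As}[BH\ \ 0]-E(s)\big),\qquad W_0(s)=C_\theta\big(e^{As}-\Psi(s)\big).$$
By (5), $C_\theta\hat x[z^\circ]=W_0x_0+W*d\tilde\xi$. Since $\theta=C_\theta x^\circ+\vartheta$, the loop has the form (3) with
$$T_\alpha=T^\*+\Pi(W-\varphi_\alpha*W),\qquad\mu=\Pi(C_\theta\Psi+W_0-\varphi_\alpha*W_0)x_0.$$

*Step 4: proof of (b) and (c).* We first show that $e^{As}$ converges exponentially. If $s$ is an eigenvalue of $A$ and $q$ is the phase part of an eigenvector, then $\bar q^T(s^2J+sJD+JL)q=0$. This forces $s=0$ or $\operatorname{Re}s<0$. The eigenvalue zero is semisimple: if $Ax=(q,0)$ with $q$ real and $Lq=0$, then $q^TJDq=0$, so $q=0$.

It follows that $W_0$ converges, so $\mu(t)\to0$. It also follows that $W$ has finite total variation $\mathrm{TV}(W)$ on $\mathbb R$. Therefore
$$\sup|W-\varphi_\alpha*W|\le\mathrm{TV}(W),\qquad\int|W-\varphi_\alpha*W|\,ds\le\alpha\,\mathrm{TV}(W).$$
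Thus the law is stabilizing. Since $T^\*$ is bounded, these estimates also give
$$\sigma(T_\alpha)^2=\sigma^{\*2}+O(\alpha),\qquad\rho(T_\alpha)=\rho^\*+O(\alpha).\tag{12}$$
The law does not depend on the pair. Theorem 1, applied to its centered version with $\alpha$ small, proves (b). Part (c) is the case $\ell=0$ of (a) and (b). ∎

#### 4) Corollary 1

For a common delay, (4) gives
$$P(0)=e^{A\tau}P_\infty e^{A^T\tau}+\int_0^\tau e^{As}Qe^{A^Ts}ds.\tag{13}$$
The problem splits into $2\times2$ blocks, by mode in (a) and by generator in (b). In (b), the law (11) splits in the same way, which proves the claim about local measurements.

In one block, $A=\left[\begin{smallmatrix}0&1\\-\lambda&-d\end{smallmatrix}\right]$, and the first row of $e^{A\tau}$ is $(g_1,g_2)$. For $\eta'>0$, the matrix $X=P_\infty/\eta'^2$ solves
$$AX+XA^T+\mathrm{diag}(0,\varpi)=X^2.$$
The associated Hamiltonian matrix has characteristic polynomial $(s^2+\lambda)^2-d^2s^2+\varpi(1-s^2)$. Its Hurwitz factor $s^2+c_1s+c_0$ is the characteristic polynomial of $A-X$.

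Taking the trace gives $X_{11}+X_{22}=c_1-d$. The off-diagonal Riccati equation then gives $X_{22}-\lambda X_{11}=c_1X_{12}$. Taking the determinant, and using the first diagonal equation $2X_{12}=X_{11}^2+X_{12}^2$, gives
$$c_1X_{11}-(1+\lambda)X_{12}=c_0-\lambda.$$
These three linear equations have the stated solution. Substitution in (13) yields both formulas for $\sigma^\*$.

It remains to bound $\rho^\*$ in (b). There $\lambda=0$, $g_1=1$ and $0\le g(s)\le s$. For generator $i$, the part of $C_\theta E$ on $[0,\tau)$ has Fourier transform bounded by $\eta\tau^2/(2J_i)$. The remaining part vanishes if $\eta'=0$. Otherwise its transform at frequency $r$ is bounded by $\sqrt{1+\tau^2}\,|\mathcal Y|$, where
$$\mathcal Y=\mathcal S\,[\,BH\ \ {-P_\infty/\eta'}\,],\qquad\mathcal S=(\mathrm irI-A+X)^{-1}.$$
The Riccati equation gives $\mathcal Y\mathcal Y^\dagger=\mathcal SP_\infty+P_\infty\mathcal S^\dagger$, where $\dagger$ is the conjugate transpose. The second block of $\mathcal Y$ shows that $|\mathcal SP_\infty|\le\eta'|\mathcal Y|$. Hence $|\mathcal Y|\le2\eta'$. Add the two bounds, maximize over $i$, and multiply by $\ell=\Lambda/\eta$. ∎

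#### 5) Theorem 3

We use (M3). The Jacobian $N'$ is bounded and Lipschitz, depends only on $\Pi\theta$, and vanishes at zero. All kernels below are computed at $\gamma=1$.

*Lower bound.* Fix $0<q<\sigma^\*\nu$, and choose $\delta>0$ with $2q/\sigma^\*+\delta<2\nu$. Let $a=2q/\sigma^{\*2}$, and take $h,k$ from (10). As in Step 2 above, the shift $\psi=ak-\iota f$ with
$$f_r=(\gamma H)^{-1}\big(N(\theta_r+\gamma ah(r))-N(\theta_r)\big)$$
increases $y_t$ by exactly $2\gamma q$.

The properties of $N'$ give $|f_r|=O\big(|h(r)|\min\{1,|\Pi\theta_r|+\gamma\}\big)$. The function $h$ decays exponentially in $t-r$, and the family holds the operating point. Hence
$$\lim_{\gamma\to0}\limsup_{t\to\infty}\mathbb E\|f\|^2=0.$$

Set $f$ to zero after the first time its running $L^2$ norm reaches $\delta$. The modified shift is progressively measurable and has norm at most $a\|k\|+\delta$. It equals $\psi$ outside an event of probability at most $\mathbb E\|f\|^2/\delta^2$. By (7),
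$$\mathbb P(|y_t|<\gamma q)\le2\Phi\Big(\frac{a\|k\|+\delta}2\Big)-1+\frac{\mathbb E\|f\|^2}{\delta^2}.$$
For small $\gamma$, the right side is below $1-\varepsilon$ for all large $t$. Thus $\underline\varsigma\ge\gamma q/\nu$. Let $q\uparrow\sigma^\*\nu$.

*Upper bound.* We cancel $N$ using a rough predictor. Let $\mathcal D(x)=Ax+BN(\theta)$, with Lipschitz constant $\ell_0$, and consider the observer
$$d\tilde x=\mathcal D(\tilde x)dt+B\,dU+(\ell_0+1)(dz-\tilde x\,dt),\qquad\tilde x_0=x_0.$$
The control cancels in the equation for $x-\tilde x$. The inner product of $x-\tilde x$ with its drift is at most $-|x-\tilde x|^2$, and its diffusion matrix is $O(\gamma)$. Itô's formula gives $\sup_t\mathbb E|x_t-\tilde x_t|^4=O(\gamma^4)$, uniformly over admissible laws.

Let $\check x_t$ be the value at time $t$ of the solution of $dx=\mathcal D(x)dr+B\,dU$ that starts from $\tilde x$ at time $(t-\bar\tau)_+$. Gronwall's inequality gives $\sup_t\mathbb E|x_t-\check x_t|^4=O(\gamma^4)$. Now use the law
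$$U_t=(\mathcal F_\alpha*z)_t-\int_0^tN(\check\theta_r)\,dr.$$
For fixed $z$, the map $U\mapsto\check\theta$ is causal and Lipschitz in the supremum norm on bounded intervals. Picard iteration therefore determines $U$ uniquely. The law is admissible, because $\check\theta_t$ uses only $U|_{[0,t]}$ and $z|_{[0,t-\bar\tau]}$. The closed loop satisfies
$$\Pi\theta=\mu+\gamma\,T_\alpha*d\xi+T_\alpha*\iota H^{-1}\big(N(\theta)-N(\check\theta)\big).\tag{14}$$

Fix $\alpha$. Since $N$ is Lipschitz and $T_\alpha\in L^1\cap L^2$, (14) gives $\limsup_t\mathbb E|\Pi\theta_t|^4=O(\gamma^4)$. In addition,
$$|N(\theta)-N(\check\theta)|=O\big((|\Pi\theta|+|\theta-\check\theta|)\,|\theta-\check\theta|\big).$$
The last term of (14) thus has long-run root-mean-square size $O(\gamma^2)$. So, for large $t$, $y_t/\gamma$ is within $O(\gamma)$ in root mean square of a centered Gaussian variable whose variance tends to $\sigma(T_\alpha)^2$. Chebyshev's inequality gives $\limsup_{\gamma\to0}\overline\varsigma/\gamma\le\sigma(T_\alpha)$.

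Finally, let $\alpha=\alpha(\gamma)$ tend to zero slowly enough. The resulting family holds the operating point, and by (12) it attains $\sigma^\*$ for all pairs. ∎

#### 6) Theorem 4

*Lower bound.* Let $y^\circ,z^\circ$ be the outputs of the uncontrolled system driven by the same noise, and let $G(s)=C_\theta e^{As}B$. Then
$$y_t=y^\circ_t+\int_0^tb^TG(t-r)u_r\,dr.$$
Let $\mathcal Z_t$ be generated by the seed and $z^\circ|_{[0,t-\tau]}$. The difference $z-z^\circ$ is a causal function of $U$. Induction over intervals of length $\tau$ therefore shows that $U$ is adapted to $(\mathcal Z_t)$.

For $\delta>0$, write $y_t=Y_0+Y_1+Y_2+Y_3$, where
$$\begin{aligned}Y_1&=\mathbb E[y_t^\circ\mid\mathcal Z_t]-\mathbb E[y_t^\circ\mid\mathcal Z_{t-\delta}],\\ Y_2&=\int_{t-\delta}^tb^TG(t-r)u_r\,dr,\\ Y_3&=y_t^\circ-\mathbb E[y_t^\circ\mid\mathcal Z_t].\end{aligned}$$
The remainder $Y_0$ is $\mathcal Z_{t-\delta}$-measurable. The variables $Y_1$ and $Y_3$ are centered Gaussian, and are independent of $\mathcal Z_{t-\delta}$ and $\mathcal Z_t$ respectively.

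In case (S1), the Kalman–Bucy error covariance converges to $P_\infty$, by detectability and controllability. In case (S2), the filtering error is zero. By (13), as $t\to\infty$,
$$\operatorname{Var}Y_3\to\sigma^\*(\tau)^2,\qquad\operatorname{Var}Y_1\to\Delta^2:=\sigma^\*(\tau+\delta)^2-\sigma^\*(\tau)^2.$$

For small $\delta$, we have $\Delta^2\ge\mathfrak g\delta/2$ and $|G(s)^Tb|\le2s$ on $[0,\delta]$. Minkowski's inequality gives $\limsup_t\mathbb EY_2^2\le\delta^4\mathcal E$. Choose $\delta^3=\mathfrak g/(320\,\mathcal E)$. Then
$$\limsup_t\mathbb P(|Y_2|>\Delta/4)\le0.1,\qquad\liminf_t\mathbb P(|Y_0+Y_1|>\Delta/2)\ge2\Phi(-\tfrac12)>0.61.$$
The second estimate holds because a symmetric interval has its largest Gaussian mass when the mean is zero. For large $t$, the $\mathcal Z_t$-measurable variable $Y_0+Y_1+Y_2$ thus exceeds $\Delta/4$ in modulus with probability at least $1/2$.

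The function $\mathfrak p(a,q)=\mathbb P(|a+\sigma^\*Z|>q)$ is even in $a$ and increasing in $|a|$. Conditioning on $\mathcal Z_t$ gives
$$\liminf_t\mathbb P(|y_t|>q)\ge\tfrac12\mathfrak p(0,q)+\tfrac12\mathfrak p(\Delta/4,q).\tag{15}$$
Near $a=0$ and $q=q^\*:=\sigma^\*\nu$,
$$\mathfrak p(a,q)=\varepsilon-m_1(q-q^\*)+m_2a^2+o(|q-q^\*|+a^2),$$
where $m_1=2\Phi'(\nu)/\sigma^\*$ and $m_2=\nu\Phi'(\nu)/\sigma^{\*2}$.

At $q=q^\*+m_2\Delta^2/(64m_1)$, the right side of (15) equals $\varepsilon+m_2\Delta^2/64+o(\Delta^2)$. This exceeds $\varepsilon$ once $\mathcal E$ is large, with a threshold independent of the law. Hence
$$\underline\varsigma-\sigma^\*\ge\frac{m_2\,\mathfrak g\,\delta}{128\,m_1\nu},$$
which is a positive multiple of $\mathcal E^{-1/3}$.

*Upper bound.* Use the law (11). By Theorem 1 and (12), $\overline\varsigma\le\sigma^\*+O(\alpha)$. The kernel from $\xi$ to $u$ is
$$-\big(\ddot\varphi_\alpha*W+D\,\dot\varphi_\alpha*W+\varphi_\alpha*LW\big).$$
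Move one derivative onto $W$ in the first two terms. Since $W$ has bounded variation, their $L^2$ norms are $O(\|\dot\varphi_\alpha\|)=O(\alpha^{-3/2})$ and $O(\|\varphi_\alpha\|)=O(\alpha^{-1/2})$.

The limit of $e^{As}$ has range in $\ker A$, so $LW$ and $LW_0$ decay exponentially. The third term is therefore $O(1)$ in $L^2$, and $\mathbb Eu_t\to0$. The effort is thus $O(\alpha^{-3})$. Taking $\alpha$ to be a sufficiently large multiple of $\mathcal E^{-1/3}$ completes the proof. ∎
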